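\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\I}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bDF}{\mathbf{DF}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
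\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{The complex-step derivative of an iterative solver and its convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sensitivity of a solution of $\bF(\bx,p)=\bo$ is often computed by running an iterative solver at the complex parameter $p+\I h$. We justify this practice, in exact arithmetic and at regular zeros, without a contraction hypothesis. For all $p$ outside a set of Hausdorff dimension zero, a superlinearly convergent run with errors $\eps_k$ has derivative errors at most $\eps_k^{1-o(1)}$, and complex steps as large as $\eps_k^{o(1)}$ add only $O(h^2)$. This holds for every solver whose iterations, including the evaluation of $\bF$, consist of a bounded number of arithmetic operations, square roots and comparisons. For general analytic $\bF$ it holds for Newton--GMRES, with forcing terms no smaller than a power of the residual, and for BFGS, with a positive definite Jacobian and bounded update matrices and inverses. In these two cases the step lengths are powers of $1/2$, eventually equal to one, and the complex run repeats the decisions of the real run. For $k$ steps of CG, MINRES, GMRES or BiCG on a linear system of degree $d$ in $p$, the derivative of the residual is at most $O(dk^2/\delta)$ times the residual outside a set of measure $\delta$, whatever the dimension and the condition number. The factor $k^2$ is sharp. We also show that exceptional parameters occur, and that a linearly convergent solver can have divergent derivatives almost everywhere.
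\end{abstract}

\maketitle

\section{Introduction}

This paper studies the complex-step derivative of a quantity that is computed by an iterative method. Consider a system $\bF(\bx,p)=\bo$ of $n$ equations, where $\bx\in\R^n$ and $p$ is a real parameter. We call a zero \emph{regular} if $\bF$ is real analytic near it and the Jacobian matrix $\bDF$ with respect to $\bx$ is invertible there. A regular zero lies on an analytic branch $\bx^\ast(p)$, and a solver produces approximations $\bx_k(p)$ with errors
$$\eps_k=\|\bx_k(p)-\bx^\ast(p)\|\ .$$
The complex-step method \cite{LM,ST} estimates the sensitivity of the solution by
\begin{equation}\label{eq:cs}
\partial_p\bx^\ast(p)\approx\frac1h\Im\bx_k(p+\I h)\ .
\end{equation}
Here the whole solver is run in complex arithmetic, inner products are not conjugated, and comparisons are made between real parts \cite{MSA}. The limit $h\to0$ gives $\partial_p\bx_k(p)$, the quantity computed by automatic differentiation.

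Mitsotakis \cite{Mit} studied the complex step inside Newton's method, and proved that the Jacobian-free iteration converges quadratically for a fixed small $h>0$. His analysis uses a fixed complex neighborhood on which the function is holomorphic and bounded. Such a neighborhood need not exist when the function is itself the output of a solver, as are the implicit Runge--Kutta steps computed in that paper. Krylov and quasi-Newton methods divide by quantities that tend to zero, so their iterates can have poles very close to the real axis. We therefore ask for the formula (\ref{eq:cs}) the two questions that \cite{Mit} answers for Newton's method: how large may $h$ be, and how fast is the convergence?

Earlier answers concern the limit $h\to0$ and use the structure of the iteration. Gilbert \cite{Gil} and Beck \cite{Beck} treated contractions, including Newton's method, and Bolte, Pauwels and Vaiter \cite{BPV} treated nonsmooth contractions. The closest work is that of Griewank, Bischof, Corliss, Carle and Williamson \cite{GBCCW}, who obtained at least R-linear convergence of the derivatives for memoryless contractions and for a class of secant updates. Rates for polynomial iterations with prescribed coefficients are given in \cite{SBGP}. The coefficients of a Krylov method, however, depend on the data. The derivatives of conjugate gradient iterates were analyzed in \cite{GTTT,Chr}, and other Krylov methods were tested numerically in \cite{HH}. We know of no previous general result that deduces the convergence of the derivatives from that of the iterates.

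In Section \ref{sec:conv} we prove such results for almost all parameters. They have the form
$$\Big\|\frac1h\Im\bx_k(p+\I h)-\partial_p\bx^\ast(p)\Big\|\le C(R_k\eps_k+h^2)\quad\text{for } 0<h\le 1/R_k\ .$$
Suppose first that each iteration, including the evaluation of $\bF$, uses a bounded number of arithmetic operations, square roots and comparisons. Then $R_k$ grows at most exponentially for all $p$ outside a set of Hausdorff dimension zero. Superlinear convergence thus passes to the derivatives, whatever the solver may be. For unrestarted Krylov methods with polynomial data we bound the corresponding factor by a multiple of $k^2$ outside a set of small measure, and we show that this is sharp. For analytic iterations with bounded states we show that a small denominator $q$ contributes to $R_k$ only through $\log(1/|q|)$, whereas the chain rule gives a power of $1/|q|$.

In Section \ref{sec:app} we apply the last result to the Newton--GMRES and BFGS methods for analytic systems. We then give two examples. In the first, Newton--GMRES converges quadratically at a parameter where its derivatives diverge. In the second, a solver converges linearly and its derivatives diverge at almost every parameter.

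The proofs rest on classical ideas. That fast rational approximation controls derivatives outside a small set goes back to Gonchar \cite{Gon}. Lemma \ref{lem:pot} is a variant of the estimates of Boole, Cartan, and Macintyre and Fuchs \cite{MF}, and the repeated subdivision in Theorem \ref{thm:an} follows the spirit of Yomdin's work on analytic iterations \cite{Yom}. All arithmetic in this paper is exact.

\section{Convergence}\label{sec:conv}

\subsection{From residuals to derivatives}

We write $D(a,r)$ for the closed disc with center $a$ and radius $r$. A function is called holomorphic on a closed disc if it is holomorphic in a neighborhood of it. Vector norms are Euclidean, $|E|$ is the Lebesgue measure of $E\subset\R$, and $C$ denotes a positive constant independent of $k$ and $h$. Convergence is \emph{superlinear} if $\eps_k^{1/k}\to0$.

Consider a run of a solver at a real parameter $p$ that converges to a regular zero. We say that it has \emph{loss} $R_k$ if, for all large $k$, the function $\bx_k$ extends holomorphically to $D(p,1/R_k)$ and
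\begin{align}
\|\partial_p^j\bx_k(p)-\partial_p^j\bx^\ast(p)\|&\le C\,j!\,R_k^j\,\eps_k &&\text{for } j=1,2,\dots\ ,\label{eq:loss1}\\
\Big\|\frac1h\Im\bx_k(p+\I h)-\partial_p\bx^\ast(p)\Big\|&\le C(R_k\eps_k+h^2) &&\text{for } 0<h\le1/R_k\ .\label{eq:loss2}
\end{align}
If $R_k=\eps_k^{-o(1)}$, then every derivative has error at most $\eps_k^{1-o(1)}$, and so its R-order is at least that of the iterates. In that case the step $h=\sqrt{\eps_k}$ is admissible for large $k$. To bound the loss it is enough to control the residual.

\begin{lemma}\label{lem:transfer}
Let $\bx_k(p)$ converge to a regular zero, and let $R_k\to\infty$. Suppose that, for large $k$, the germs of $\bx_k(z)$ and $\bF(\bx_k(z),z)$ at $p$ extend holomorphically to $D(p,1/R_k)$, and that the norm of the second is at most $2\|\bF(\bx_k(p),p)\|$ there. Then the run has loss $R_k$.
\end{lemma}
\begin{proof}
There are $\rho,C_1>0$ such that $\bF$ is holomorphic and
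$$C_1^{-1}\|\bx-\bx^\ast(z)\|\le\|\bF(\bx,z)\|\le C_1\|\bx-\bx^\ast(z)\|$$
whenever $|z-p|\le\rho$ and $\|\bx-\bx^\ast(z)\|\le\rho$. Take $k$ so large that $1/R_k\le\rho$ and $2C_1^2\eps_k\le\rho/2$, and put $\by=\bx_k-\bx^\ast$. If $r\le 1/R_k$ and $\|\by\|\le\rho$ on $D(p,r)$, then the identity theorem and the hypothesis give $\|\by\|\le2C_1^2\eps_k\le\rho/2$ on $D(p,r)$. By continuity in $r$, this bound holds on $D(p,1/R_k)$.

Cauchy's estimates now give (\ref{eq:loss1}). Since $\by(p)$ is real, the Schwarz lemma gives
$$\|\Im\by(p+\I h)\|\le\|\by(p+\I h)-\by(p)\|\le4C_1^2\eps_kR_kh\ .$$
Together with $\Im\bx^\ast(p+\I h)/h=\partial_p\bx^\ast(p)+O(h^2)$, this proves (\ref{eq:loss2}).
\end{proof}

\subsection{Algebraic solvers}

An \emph{algebraic program} starts with the single variable $p$. Each step either creates a new variable or branches according to whether an existing variable is positive, zero or negative. A new variable is a real constant, or the sum, difference, product, quotient or square root of earlier ones. We consider real runs that never divide by zero or take the square root of a negative number. The complex run uses principal square roots and branches on real parts.

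We use the following case of \cite[Theorem 5.1]{Hay}. If $v$ is holomorphic and has no zeros in the open unit disc, and takes no value more than $m$ times, then
\begin{equation}\label{eq:hayman}
|v'(0)|\le4m\,|v(0)|\ .
\end{equation}

\begin{lemma}\label{lem:alg}
For every algebraic program and every $N$ there is a nonempty set $Z_N\subset\C$ of at most $2\cdot6^N$ points with the following property. Let $p\in\R\setminus Z_N$ and
$$|z-p|\le\frac{\dist(p,Z_N)}{20\cdot2^N}\ .$$
Then the complex run at $z$ takes the same branches as the real run at $p$ during the first $N$ steps. Each variable $v$ created in these steps is holomorphic on this disc and satisfies $|v(z)-v(p)|\le\frac12|v(p)|$.
\end{lemma}
\begin{proof}
Consider the real runs of $i$ steps, at all parameters, whose operations define holomorphic germs at the parameter in question. The germs of such a run generate a finite extension of $\C(z)$. This is the function field of a compact Riemann surface. Call two runs equivalent if they take the same branches and an isomorphism of their fields over $\C(z)$ matches their variables. A test splits an equivalence class into at most three classes, a square root splits it into at most two, and the other steps do not split it. Hence there are at most $3^i$ classes.

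After $i$ steps every variable has degree at most $2^i$ as a meromorphic function on the surface. Indeed, the degree of a sum, difference, product or quotient is at most the sum of the two degrees. A square root replaces the surface by a cover with at most two sheets, which at most doubles the degrees, and the root has half the degree of its radicand.

For every $0\le i\le N$ and every class of length $i$, take the newest variable unless it vanishes identically. Let $Z_N$ consist of the finite values of $z$ at the zeros of all these variables. Then $0\in Z_N$, and $Z_N$ has at most $\sum_{i\le N}3^i2^i\le2\cdot6^N$ points.

Let $\rho=\dist(p,Z_N)>0$. We claim that each variable of the first $N$ steps at $p$ is holomorphic in $|z-p|<\rho$, and that it either vanishes identically or has no zeros there. Assume this for the earlier variables. A divisor is nonzero at $p$, so it has no zeros. A radicand vanishes identically or has no zeros. In all cases the next variable is holomorphic in the disc. The disc lifts injectively to the corresponding surface, so the claim about zeros follows from the definition of $Z_N$.

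The same lift shows that a nonconstant variable $v$ takes no value more than $2^N$ times in the disc. Applying (\ref{eq:hayman}) on discs of radius $\rho/2$, we find $|v'/v|\le8\cdot2^N/\rho$ on $D(p,\rho/2)$. For $z$ as in the statement it follows that $|\log(v(z)/v(p))|\le2/5$, and hence $|v(z)/v(p)-1|\le e^{2/5}-1<1/2$. Thus $\Re v(z)$ has the sign of $v(p)$ for every variable. The tests therefore have the same outcomes, and the continued square roots are the principal ones.
\end{proof}

\subsection{Convergence for algebraic solvers}

The next theorem makes no assumption on how the iterates are chosen.

\begin{theorem}\label{thm:alg}
Suppose that, for a constant $L$ and every $k\geq 1$, an algebraic program computes $\bx_k(p)$ and $\bF(\bx_k(p),p)$ within its first $Lk$ steps. There is a set $\cE\subset\R$ of Hausdorff dimension zero such that, if $p\notin\cE$ and $\bx_k(p)$ converges to a regular zero, then the run has loss $R_k=c^k$ for some $c=c(p)>1$. For $0<h\le1/R_k$ the complex run returns the value $\bx_k(p+\I h)$ that appears in (\ref{eq:loss2}). In particular, if the convergence is superlinear, then every derivative has error at most $\eps_k^{1-o(1)}$.
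\end{theorem}
\begin{proof}
For an integer $b>6$, let $\cE_b$ be the set of real $p$ such that $\dist(p,Z_N)<b^{-N}$ for infinitely many $N$. The series $\sum_N6^Nb^{-\alpha N}$ converges for $\alpha>\log6/\log b$, so $\cE_b$ has dimension at most $\log6/\log b$. Let $\cE$ be the union of $\bigcap_b\cE_b$ and the countable set $\R\cap\bigcup_NZ_N$. It has dimension zero.

For $p\notin\cE$ there is $b$ such that $\dist(p,Z_N)\ge b^{-N}$ for all $N\ge1$. Lemma \ref{lem:alg} with $N=Lk$ then gives the hypotheses of Lemma \ref{lem:transfer} with $R_k=(40b)^{Lk}$. Finally, $c^k=\eps_k^{-o(1)}$ when $\eps_k^{1/k}\to0$.
\end{proof}

For polynomial $\bF$ the quotient $\Im\bF(\bx+\I h_0\bv,p)/h_0$ is a real polynomial in $(\bx,\bv,p)$. The Jacobian-free method of \cite{Mit}, implemented with a bounded number of GMRES steps per iteration, is therefore an algebraic program, and Theorem \ref{thm:alg} applies to it. The constant $c$ grows with the length of an iteration and can be very large. The estimates of the following subsections do not count individual operations.

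\subsection{Krylov solvers}

Let the entries of $\bA(p)\in\R^{n\times n}$ and $\bb(p)\in\R^n$ be polynomials of degree at most $d$, where $d\ge1$. Put $\bV=[\bb,\bA\bb,\dots,\bA^{k-1}\bb]$. With zero initial guess, the $k$-th iterate and residual of the standard unrestarted Krylov methods are
\begin{equation}\label{eq:pg}
\bx_k=\bV(\bY^T\bA\bV)^{-1}\bY^T\bb\ ,\qquad\br_k=\bb-\bA\bx_k\ .
\end{equation}
Here $\bY=\bV$ for CG and FOM, $\bY=\bA\bV$ for MINRES and GMRES, and $\bY=[\bb,\bA^T\bb,\dots,(\bA^T)^{k-1}\bb]$ for BiCG. The same formulas define the iterates at complex parameters. To estimate them we use logarithmic potentials, for which we refer to \cite{Ran}.

\begin{lemma}\label{lem:pot}
Let $\mu$ be a positive measure on $\C$ of finite mass $m$ with $\int\log(1+|\zeta|)\,d\mu<\infty$, and let $U(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. Given $r>0$, all real $p$ outside a set of measure at most $42mr$ satisfy
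$$U(p)>-\infty\quad\text{and}\quad\max_{D(p,r)}U\le U(p)+1\ .$$
\end{lemma}
\begin{proof}
Put $\zeta^\ast=\zeta+\I r$ if $\Im\zeta\ge0$, and $\zeta^\ast=\zeta-\I r$ otherwise. Then $|p-\zeta^\ast|\ge\max(r,|p-\zeta|)$ for real $p$. Define $\kappa(t)=1+\log(1+1/t)$ for $t\le1$, and $\kappa(t)=3/(2t^2)$ for $t>1$. This function decreases, and its integral over $(0,\infty)$ is less than $4$. For $|w|\le r$ and $t=|p-\zeta|/r$ we have
\begin{equation}\label{eq:kernel}
\log\Big|1+\frac{w}{p-\zeta}\Big|\le\Re\frac{w}{p-\zeta^\ast}+\kappa(t)\ .
\end{equation}
For $t\le1$ this holds because the real part is at least $-1$. For $t>1$ it follows from $\log|1+y|\le\Re y+|y|^2/2$, since replacing $\zeta$ by $\zeta^\ast$ changes $w/(p-\zeta)$ by at most $1/t^2$. Integrating (\ref{eq:kernel}), we obtain
$$U(p+w)\le U(p)+K(p)+r|g_+(p)|+r|g_-(p)|\ ,$$
where $K(p)=\int\kappa(|p-\zeta|/r)\,d\mu$, and $g_+$ and $g_-$ are the integrals of $1/(\zeta^\ast-p)$ over $\Im\zeta\ge0$ and $\Im\zeta<0$. Since $\int_\R K\le8mr$, we have $K\le1/2$ outside a set of measure $16mr$. Wherever $K$ is finite, so is $U$.

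Let $m_-$ be the mass of the lower half-plane, and suppose first that $\mu$ has compact support. The function $g=4rg_-$ is holomorphic on the closed upper half-plane, where $\Im g\ge0$. Hence $\phi=g/(g+\I)$ is holomorphic there, and
$$\Re\phi=\frac{|g|^2+\Im g}{|g|^2+2\Im g+1}\ ,\qquad\phi(z)=\frac{4\I rm_-}{z}+O(|z|^{-2})\ .$$
Integration around large half-discs gives $\int_\R\Re\phi=4\pi rm_-$. The integrand is nonnegative, and it exceeds $1/2$ where $|g|>1$. Therefore $|\{r|g_-|>1/4\}|\le8\pi rm_-$. For general $\mu$ the same bound follows by truncation, because the truncated integrals converge uniformly on $\R$. By reflection, the analogous bound holds for $g_+$. The three excluded sets have total measure at most $(16+8\pi)mr\le42mr$.
\end{proof}

\subsection{Convergence for Krylov solvers}

Counting operations would give an exponential bound for the degree of $\br_k$ in $p$. Formula (\ref{eq:pg}) shows that the degree is only quadratic in $k$.

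\begin{theorem}\label{thm:kry}
Suppose that $Q=\det(\bY^T\bA\bV)$ does not vanish identically. Given $\delta>0$, put $R=7000\,dk^2/\delta$. For all real $p$ outside a set of measure at most $\delta$, the iterate (\ref{eq:pg}) is holomorphic on $D(p,1/R)$, and
\begin{equation}\label{eq:kry}
\|\br_k(z)-\br_k(p)\|\le R\,|z-p|\,\|\br_k(p)\|\quad\text{for } z\in D(p,1/R)\ .
\end{equation}
In particular, $\|\partial_p\br_k(p)\|$ and $\|\Im\br_k(p+\I h)\|/h$, for $0<h\le1/R$, are at most $R\|\br_k(p)\|$.
\end{theorem}
\begin{proof}
The $j$-th columns of $\bY$ and of $\bA\bV$ have degree at most $d(j+1)$. Hence $\deg Q\le dk(k+3)$. The $l$-th entry of $\bP=Q\br_k$ is the bordered determinant
$$\det\begin{pmatrix}\bY^T\bA\bV&\bY^T\bb\\ (\bA\bV)_{l}&b_l\end{pmatrix}\ ,$$
where $(\bA\bV)_l$ denotes the $l$-th row. Thus $\deg\bP\le dk(k+3)+d\le5dk^2$.

If $\bP\not\equiv\bo$, then $\log\|\bP\|$ is subharmonic. Its Riesz measure has mass $\deg\bP$, and its density is $O(|z|^{-4})$ at infinity. The difference between $\log\|\bP\|$ and the potential of this measure is harmonic in the plane and grows at most logarithmically, so it is constant. We apply Lemma \ref{lem:pot} to $\log\|\bP\|$ and to $\log|Q|$ with $r=16/R$. Outside a set of measure $420dk^2r\le\delta$ we find that $Q(p)\ne0$, and that $\|\bP\|\le e\|\bP(p)\|$ and $|Q|\le e|Q(p)|$ on $D(p,r)$. The bound for $\bP$ is trivial if $\bP\equiv\bo$. Since $1+e<4$, the Schwarz lemma gives
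$$\|\bP(z)-\bP(p)\|\le\tfrac14R|z-p|\,\|\bP(p)\|\ ,\qquad|Q(z)-Q(p)|\le\tfrac14R|z-p|\,|Q(p)|\ .$$
On $D(p,1/R)$ we therefore have $|Q(z)|\ge\frac34|Q(p)|$, and (\ref{eq:kry}) follows from
\[
\br_k(z)-\br_k(p)=\frac{\bP(z)-\bP(p)-(Q(z)-Q(p))\,\br_k(p)}{Q(z)}\ .\qedhere
\]
\end{proof}

If $\bA(p)$ is invertible, we may differentiate $\bA(\bx_k-\bx^\ast)=-\br_k$ and obtain, for the same parameters,
$$\|\partial_p\bx_k-\partial_p\bx^\ast\|\le\|\bA^{-1}\|\big(R+\|\partial_p\bA\|\,\|\bA^{-1}\|\big)\|\br_k\|\ .$$
Every convergence bound for the residual thus becomes a bound for the derivative. Replacing $\delta$ by $\delta/(2k^2)$ gives one exceptional set of measure at most $\delta$ for all $k$, which covers any stopping rule.

\subsection{Sharpness of the rate}

The factor $k^2$ is attained on well-conditioned positive definite systems.

\begin{theorem}\label{thm:sharp}
Let $k=2a$, where $a\ge3$ is odd. There are $\bA(p)$ and $\bb(p)$ of degree $2$ and dimension $k+1$, with $\bA(p)$ symmetric positive definite and of condition number at most $3$, such that the CG residual satisfies
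$$\|\partial_p\br_k(p)\|\ge\tfrac17k^2\|\br_k(p)\|>0$$
on a subset of $[0,1]$ of measure at least $9/10$.
\end{theorem}
\begin{proof}
Put $\vartheta=2\arctan p$ and $\phi_j=\vartheta+2\pi j/a$. For $j=1,\dots,a$ let $\lambda_j=\cos\phi_j$ and $\beta_j=\sin\phi_j$. For $j=a+1,\dots,2a+1$ let the $\lambda_j$ be the zeros of the Chebyshev polynomial $T_{a+1}$, and let $\beta_j=M$, a large constant. The data
$$\bA=(1+p^2)\operatorname{diag}(2+\lambda_j)\ ,\qquad\bb=(1+p^2)(\beta_j)_j$$
are quadratic polynomials in $p$, and the condition number of $\bA$ is at most $3$.

The $\lambda_j$ are the zeros of $\omega(\lambda)=(T_a(\lambda)-\cos a\vartheta)\,T_{a+1}(\lambda)$. Outside a finite set of parameters they are distinct and all the $\beta_j$ are nonzero. Then $\br_k$ is a nonzero vector orthogonal to the $k$ independent columns of $\bV$. Since $\sum_j\lambda_j^i/\omega'(\lambda_j)=0$ for $0\le i<k$, it is parallel to the vector with entries $1/(\beta_j\omega'(\lambda_j))$. For $j\le a$ we have
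$$\beta_j\omega'(\lambda_j)=a\sin(a\vartheta)\cos\psi_j\ ,\quad\text{where }\psi_j=\psi+2\pi j/a\text{ and }\psi=(a+1)\vartheta\ .$$
The remaining entries are proportional to $1/M$. As $M\to\infty$, the direction of $\br_k$ therefore converges, up to sign, to that of the vector $\bv$ with entries
$$v_j=\frac{\cos a\psi}{a\cos\psi_j}=\frac1a\sum_{m=-l}^{l}(-1)^{l-m}e^{2\I m\psi_j}\quad(j\le a)\ ,\qquad v_j=0\quad(j>a)\ ,$$
where $l=(a-1)/2$. The convergence holds in $C^1$ on compact sets that avoid the finite set.

Because $a$ is odd, the vectors $(e^{4\pi\I mj/a})_{j\le a}$ with $|m|\le l$ are orthogonal. It follows that $\|\bv\|=1$ and $\|d\bv/d\psi\|^2=\frac1a\sum_m4m^2=(a^2-1)/3$. On $[0,1]$ we have $d\psi/dp\ge a+1$, and so
$$\|\partial_p\bv\|\ge(a+1)\sqrt{(a^2-1)/3}\ge a^2/\sqrt3>k^2/7\ .$$
Since $\|\partial_p\br_k\|\ge\|\br_k\|\,\|\partial_p(\br_k/\|\br_k\|)\|$, the result follows for large $M$.
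\end{proof}

\subsection{Analytic solvers}

When $\bF$ is only analytic there is no degree to count. We then describe a solver by its state $\bs\in\R^N$, which includes the parameter, and by a list of rules that update the state.

Let $\cK\subset\R^N$ satisfy $\|\bs\|\le B$ for all $\bs\in\cK$, and let $\Omega=\{\bs\in\C^N:\dist(\bs,\cK)<\varrho\}$. A \emph{rule} with label $\sigma\in\{1,2,\dots\}$ is a pair of holomorphic maps $\bP_\sigma:\Omega\to\C^N$ and $Q_\sigma:\Omega\to\C$ with $\|(\bP_\sigma,Q_\sigma)\|\le1$. The residual is a holomorphic map $\bG:\Omega\to\C^n$ with $\|\bG\|\le1$. For an interval $J$, let $\widehat J$ be the closed disc with the same center and radius $2|J|$. We take $I=[0,1)$, and we assume that the initial state $\bs_0(z)$ is holomorphic on $\widehat I$ with values in $\Omega$.

A \emph{run} of length $k$ at $p\in I$ is any choice of labels $\sigma_0,\dots,\sigma_{k-1}$ for which
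\begin{equation}\label{eq:run}
q_j=Q_{\sigma_j}(\bs_j)\ne0\quad\text{and}\quad\bs_{j+1}=\bP_{\sigma_j}(\bs_j)/q_j\in\cK\quad\text{for } 0\le j<k\ .
\end{equation}
The labels record the decisions of the solver, and they may depend on $p$ in any way. With the labels held fixed, the same recursion defines $q_j(z)$ and $\bs_j(z)$ for complex $z$ near $p$. The \emph{weight} of the run is
$$W_k=2\log\frac{e}{\|\bG(\bs_k(p))\|}\ \prod_{j<k}\Big(2\sigma_j^4\log\frac{e}{|q_j(p)|}\Big)\ ,$$
where the first logarithm is replaced by $1$ if $\bG(\bs_k(p))=\bo$.

Dyadic intervals will be half-open. Note that $J'\subset J$ implies $\widehat{J'}\subset\widehat J$. Given $0<\theta\le1$, we call a vector function $\bff$ \emph{$\theta$-steady} on $J$ if
$$\|\bff(z)-\bff(w)\|\le\theta\|\bff(w)\|\quad\text{for all } z,w\in\widehat J\ .$$

\begin{lemma}\label{lem:cover}
Let $\bff$ be holomorphic on $\widehat J$ with $\|\bff\|\le1$ and $\sup_J\|\bff\|\ge e^{-\Lambda}$, where $\Lambda\ge1$. For every $l\ge0$, the function $\bff$ is $\theta$-steady on all but at most $C\Lambda/\theta$ of the dyadic subintervals of $J$ of length $2^{-l}|J|$. The constant $C$ is absolute.
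\end{lemma}
\begin{proof}
We may assume that $J=[-1,1)$ and $\widehat J=D(0,4)$. Put $u=\log\|\bff\|$, and choose $p_0\in[-1,1]$ with $u(p_0)\ge-\Lambda$. The Riesz decomposition in $|z|<4$ reads
$$u(z)=u_0(z)+\int\log\frac{4|z-\zeta|}{|16-\bar\zeta z|}\,d\mu(\zeta)\ ,$$
where $u_0\le0$ is harmonic and the kernel is negative. Let $\mu_0$ be the restriction of $\mu$ to $D(0,3)$. For $z=p_0$ and $|\zeta|\le3$ the kernel is at most $\log(16/19)$, so $\mu_0$ has mass at most $6\Lambda$.

The sum of $u_0$ and the integral over $|\zeta|>3$ is harmonic and nonpositive in $|z|<3$, and it is at least $-\Lambda$ at $p_0$. By Harnack's inequality its gradient is $O(\Lambda)$ on $D(0,2)$. The gradient of $\int\log|16-\bar\zeta z|\,d\mu_0$ is also $O(\Lambda)$ there. Hence, on $D(0,2)$, the function $u$ is the logarithmic potential of $\mu_0$ plus a function with Lipschitz constant $C_0\Lambda$, where $C_0\ge1$ is absolute. For $r\le1/(C_0\Lambda)$, Lemma \ref{lem:pot} now shows that
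\begin{equation}\label{eq:local}
\max_{D(p,r)}\|\bff\|\le e^2\|\bff(p)\|
\end{equation}
for all $p\in J$ outside a set of measure $252\Lambda r$.

Let $\ell$ be the length of the subintervals and take $r=64\ell/\theta$. If $r>1/(C_0\Lambda)$, there are only $2/\ell<128C_0\Lambda/\theta$ subintervals in all. Otherwise, consider a subinterval $J'$ that contains a point $p$ satisfying (\ref{eq:local}). For $z\in\widehat{J'}$ we have $|z-p|\le5\ell/2$, and the Schwarz lemma gives
$$\|\bff(z)-\bff(p)\|\le(1+e^2)\frac{5\ell}{2r}\|\bff(p)\|\le\frac\theta3\|\bff(p)\|\ .$$
Thus $\bff$ is $\theta$-steady on $J'$. The other subintervals lie in the excluded set, so there are at most $252\Lambda r/\ell=252\cdot64\,\Lambda/\theta$ of them.
\end{proof}

\subsection{Convergence for analytic solvers}

We say that a run of length $k$ \emph{extends to radius} $r$ if $\bs_0,\dots,\bs_k$ are holomorphic on $D(p,r)$ with values in $\Omega$, and if on this disc
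$$\|\bG(\bs_k(z))\|\le2\|\bG(\bs_k(p))\|\ .$$

\begin{theorem}\label{thm:an}
For a solver of the form (\ref{eq:run}) the following hold.
\begin{itemize}
\item[(i)] For $0<\delta<1$ there is a set $E_\delta\subset I$ with $|E_\delta|\le\delta$ such that, for $p\notin E_\delta$, every run at $p$ extends to radius $\delta^2/(C^{k+1}W_k)$. The constant $C$ depends only on $B$ and $\varrho$.
\item[(ii)] There is a set $\cE\subset I$ of Hausdorff dimension zero such that, for $p\notin\cE$, every run at $p$ extends to radius $W_k^{-c}$. The exponent $c$ depends on $p$ and on the solver, but not on the run or its length.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\theta=\min(1,\varrho)/(3(1+B)^2)$. We first construct a countable tree. A \emph{node} of depth $k$ consists of $k$ labels and a dyadic interval $J$ such that the state $\bs_k(z)$ produced by these labels is holomorphic on $\widehat J$ with values in $\Omega$. The root is $I$ with no labels.

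Given a node and a label $\sigma$, let $\bff=(\bP,Q)=(\bP_\sigma,Q_\sigma)\circ\bs_k$. If $\bff\not\equiv\bo$, put $\Lambda=\log(e/\sup_J\|\bff\|)$, and consider the maximal dyadic intervals $J'\subset J$ on which $\bff$ is $\theta$-steady. We keep those that contain a point $p$ with $Q(p)\ne0$ and $\bP(p)/Q(p)\in\cK$. For such a point and $z\in\widehat{J'}$ we have $\|\bff(z)-\bff(p)\|\le\theta(1+B)|Q(p)|$. Consequently
$$|Q(z)|\ge\tfrac23|Q(p)|\ ,\qquad\Big\|\frac{\bP(z)}{Q(z)}-\frac{\bP(p)}{Q(p)}\Big\|\le\tfrac32\theta(1+B)^2<\varrho\ .$$
Thus $J'$, with $\sigma$ appended to the labels, is a node of depth $k+1$. We join it to the given node by an edge of cost $\sigma^4\Lambda$.

We also attach \emph{leaves} to each node for which $\bG\circ\bs_k\not\equiv\bo$. They are the maximal dyadic subintervals of $J$ on which $\bG\circ\bs_k$ is $\theta$-steady. Their edges have cost $\Lambda=\log(e/\sup_J\|\bG\circ\bs_k\|)$. Let $\cE_0$ be the countable set of the zeros of all these functions $\bG\circ\bs_k$ in their intervals.

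Next we count the intervals. Consider the children of one node that belong to one label, or else its leaves. A maximal steady interval other than $J$ is half of an interval that is not steady. By Lemma \ref{lem:cover}, at most $\min(2^l,C\Lambda/\theta)$ of these children have length $2^{-l}|J|$. For $0<\alpha\le1/2$ it follows that
\begin{equation}\label{eq:children}
\sum_{J'}|J'|^\alpha\le|J|^\alpha\sum_{l\ge0}2^{-\alpha l}\min(2^l,C\Lambda/\theta)\le C_\alpha(\Lambda/\theta)^{1-\alpha}|J|^\alpha\ .
\end{equation}
Choose $\gamma=\gamma(\alpha,\theta)\ge1$ such that $3C_\alpha(\gamma\theta)^{\alpha-1}\le1/2$. For a vertex $v$ of the tree at distance $i$ from the root, let $J_v$ be its interval, and let $w_v$ be $\gamma^i$ times the product of the costs along the path to $v$. Since $1+\sum_\sigma\sigma^{-4(1-\alpha)}<3$, inequality (\ref{eq:children}) shows that the sum of $|J_v|^\alpha w_v^{\alpha-1}$ over all children of a node is at most half the corresponding quantity for the node. Summing over the generations, we obtain
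\begin{equation}\label{eq:tree}
\sum_v|J_v|^\alpha w_v^{\alpha-1}\le2\ .
\end{equation}

Now take a run of length $k$ at a point $p\notin\cE_0$. At step $j$ we have $\|\bff(p)\|\ge|q_j(p)|>0$. Hence $\bff$ is steady on all small dyadic intervals containing $p$, the maximal one is kept, and $\Lambda\le\log(e/|q_j(p)|)$. The run therefore leads to a node of depth $k$. If $\bG(\bs_k(p))\ne\bo$, we continue to the leaf that contains $p$. Otherwise $\bG\circ\bs_k\equiv\bo$, because $p\notin\cE_0$, and we stop at the node. In both cases we reach a vertex $v$ with
$$p\in J_v\quad\text{and}\quad w_v\le\gamma^{k+1}W_k\ .$$
Since $D(p,|J_v|)\subset\widehat{J_v}$, the run extends to radius $|J_v|$.

To prove (i), take $\alpha=1/2$. Let $E_\delta$ be the union of $\cE_0$ and of the intervals with $|J_v|w_v<\delta^2/4$. Each of these satisfies $|J_v|\le\frac\delta2|J_v|^{1/2}w_v^{-1/2}$, so (\ref{eq:tree}) gives $|E_\delta|\le\delta$. For $p\notin E_\delta$ we have $|J_v|\ge\delta^2/(4\gamma^{k+1}W_k)$.

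To prove (ii), call a vertex $\alpha$-small if $|J_v|^\alpha w_v\le1$. Such a vertex satisfies $|J_v|^{2\alpha}\le|J_v|^\alpha w_v^{\alpha-1}$. By (\ref{eq:tree}), the set $\cE_\alpha$ of points that lie in $J_v$ for infinitely many $\alpha$-small vertices has dimension at most $2\alpha$. Hence $\cE=\cE_0\cup\bigcap_{0<\alpha\le1/2}\cE_\alpha$ has dimension zero. If $p\notin\cE$, there is an $\alpha$ such that $|J_v|>w_v^{-1/\alpha}$ for all but finitely many vertices with $p\in J_v$. Since $W_k\ge2^{k+1}$, a sufficiently large exponent $c$ absorbs both the factor $\gamma^{k+1}$ and these finitely many vertices.
\end{proof}

As an illustration, let the state contain the iterate and let $\bG$ be a nonzero multiple of $\bF$. Suppose that there are finitely many rules, and that a run converges to a regular zero with $0<\eps_k\le\exp(-\rho^k)$ for some $\rho>1$ and all large $k$. Suppose also that $\min_{j<k}|q_j|\ge\eps_k^a$ for some fixed $a$ and all large $k$. Then $W_k\le(C\log(1/\eps_k))^{k+1}$. For $p\notin\cE$, Theorem \ref{thm:an} and Lemma \ref{lem:transfer} give a loss with
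$$\log R_k=O\big((\log\log(1/\eps_k))^2\big)\ .$$

\section{Performance in applications}\label{sec:app}

We now apply Theorem \ref{thm:an} to two standard methods, and then show that the restrictions in our results are needed.

\subsection*{The Newton--GMRES and BFGS methods}

Let $\bF$ be real analytic on $X\times I$, where $X\subset\R^n$ is open and convex and $I$ is now an open interval. Let the initial guess $\bx_0:I\to X$ be analytic, and write $\bF_k=\bF(\bx_k,p)$ and $\bA_k=\bDF(\bx_k,p)$. Both methods have the form
$$\bx_{k+1}=\bx_k-t_k\bv_k\ ,\qquad t_k\in\{1,\tfrac12,\tfrac14,\dots\}\ .$$
In the Newton--GMRES method, $\bv_k$ is the first GMRES iterate, with zero initial guess, for which $\|\bF_k-\bA_k\bv_k\|\le\eta_k\|\bF_k\|$. Here $0<\eta_k<1$ is the forcing term, and we denote the number of GMRES steps by $m_k$. In the BFGS method $\bv_k=\bH_k\bF_k$, where $\bH_0$ is a fixed symmetric positive definite matrix and
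\begin{equation}\label{eq:bfgs}
\bH_{k+1}=\Big(\bI-\frac{\bd\by^T}{\by^T\bd}\Big)\bH_k\Big(\bI-\frac{\by\bd^T}{\by^T\bd}\Big)+\frac{\bd\bd^T}{\by^T\bd}\ ,
\end{equation}
with $\bd=\bx_{k+1}-\bx_k$ and $\by=\bF_{k+1}-\bF_k$. For $z$ near $p$ we define $\bx_k(z)$ with the same $m_j$ and $t_j$ as in the real run at $p$.

\begin{theorem}\label{thm:ng}
There is a set $\cE\subset I$ of Hausdorff dimension zero with the following property. Let $p\notin\cE$, and consider a run at $p$ that stays in $X$ and converges to a regular zero in $X$, with $\bF_k\ne\bo$ for all $k$ and $t_k=1$ for large $k$. Assume one of the following.
\begin{itemize}
\item[(a)] The method is Newton--GMRES, every $\bA_k$ is invertible, and $\eta_k\ge\|\bF_k\|^a$ for some $a\ge1$ and all large $k$.
\item[(b)] The method is BFGS, $\bDF(\cdot,p)$ is symmetric positive definite on $X$, and the matrices $\bH_k$ and $\bH_k^{-1}$ are bounded.
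\end{itemize}
Then, for some constant $c$, the run has loss
$$R_k=\Big(2+\frac1k\log\frac1{\eps_k}\Big)^{ck}\ .$$
If the convergence is superlinear, then $R_k=\eps_k^{-o(1)}$.
\end{theorem}
\begin{proof}
We store the residual in the form $\bF_k=\tau\bu$, where $\tau$ is a power of two, and we use the state $\bs=(p,\bx,\tau,\bu,\bd,\bH)$. In case (a) the matrix $\bH$ is omitted. The initial state is $(p,\bx_0(p),1,\bF(\bx_0(p),p),\bo,\bH_0)$. Put
$$\by=\int_0^1\bDF(\bx-\lambda\tau\bd,p)\,\bd\ d\lambda\ .$$
An iteration consists of the following rules.
\begin{itemize}
\item[(R1)] Replace $\bd$ by $t$ times the $m$-th GMRES iterate for the matrix $\bA=\bDF(\bx,p)$ and the right-hand side $\bu$. By (\ref{eq:pg}), the denominator is the Gram determinant $\Delta_m$ of $\bA\bu,\dots,\bA^m\bu$. In case (b), replace $\bd$ by $t\bH\bu$ instead.
\item[(R2)] In case (b) only, update $\bH$ by (\ref{eq:bfgs}), with denominator $(\by^T\bd)^2$. The formula does not change when $\bd$ and $\by$ are multiplied by a common factor.
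\item[(R3)] Replace $(\bx,\tau,\bu,\bd)$ by $(\bx-\tau\bd,\,2^{-\nu}\tau,\,2^\nu(\bu-\by),\,\bo)$, where $\nu\in\mathbb{Z}$. We write this as a quotient with the constant denominator $2^{-|\nu|}$, so that the numerator is bounded uniformly in $\nu$.
\end{itemize}
These rules preserve the identity $\tau\bu=\bF(\bx,p)$, also at complex parameters, and so they reproduce the iterates. In the real run we choose $\nu$ such that $1/2<\|\bu\|\le1$ after (R3).

Exhaust $X$ and $I$ by compact convex sets $X_L$ and $I_L$, for $L=1,2,\dots$. Let $\cK_L$ consist of the states with $p\in I_L$, with $\bx$ and $\bx-\tau\bd$ in $X_L$, and with all other components of norm at most $L$. Allow $m\le n$ and $t\ge1/L$. After multiplication by a constant, the numerators and denominators of the rules, and the residual $\bF$, are holomorphic and bounded by $1$ on a complex neighborhood $\Omega_L$ of $\cK_L$. There are finitely many rules (R1) and (R2), so we can number all rules in such a way that (R3) has label at most $C(1+|\nu|)$.

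We apply Theorem \ref{thm:an}(ii), after an affine change of the parameter, for every $L$ and every dyadic interval $J$ such that the initial state is holomorphic on $\widehat J$ with values in $\Omega_L$. Let $\cE$ be the union of the resulting exceptional sets for both methods. This union is countable, so it has dimension zero.

Now consider a run as in the statement. Its vectors $\bd$ are bounded. In case (a) this holds because $\bA_k\bd/t_k$ is an orthogonal projection of $\bu$ and the matrices $\bA_k^{-1}$ are bounded. The whole run therefore lies in some $\cK_L$. Moreover $\|\bF_{k+1}\|\le C\|\bF_k\|$, so there is $C_0\geq 1$ such that
$$\ell_k=\log\frac{C_0\|\bF_k\|}{\|\bF_{k+1}\|}\ge1\quad\text{for all } k\ .$$
The exponent used in (R3) at iteration $k$ satisfies $|\nu|\le C\ell_k$.

It remains to bound the other denominators. In case (b) we have $\by^T\bd\ge\|\bd\|^2/C$ and $\|\bd\|\ge1/C$, so they are bounded away from zero. In case (a), let $\br_i$ be the $i$-th GMRES residual for the right-hand side $\bu$, and put $\Delta_0=1$. The Gram determinant of $\bu,\bA_k\bu,\dots,\bA_k^i\bu$ equals $\|\br_i\|^2\Delta_i$. Multiplying these $i+1$ vectors by $\bA_k$, we obtain
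$$\Delta_{i+1}\ge\|\bA_k^{-1}\|^{-2(i+1)}\,\|\br_i\|^2\,\Delta_i\ .$$
The stopping rule gives $\|\br_i\|>\eta_k\|\bu\|$ for $i<m_k$, and hence
\begin{equation}\label{eq:gram}
\log(1/\Delta_{m_k})\le C\big(1+\log(1/\eta_k)\big)\ .
\end{equation}
For large $k$ we have $t_k=1$, and Taylor's formula gives
$$\|\bF_{k+1}\|\le(\eta_k+C\|\bF_k\|)\,\|\bF_k\|\le C\eta_k^{1/a}\|\bF_k\|\ .$$
Thus the right-hand side of (\ref{eq:gram}) is at most $C\ell_k$.

Iteration $j$ therefore contributes at most $C\ell_j^6$ to the weight: four powers come from the label of (R3), and one from each of the denominators of (R1) and (R3). The sum of the $\ell_j$ telescopes, so the inequality between the arithmetic and geometric means gives, for large $k$,
$$\prod_{j<k}\ell_j\le\Big(\frac1k\sum_{j<k}\ell_j\Big)^k\le(C+\xi_k)^k\ ,\qquad\xi_k=\frac1k\log\frac1{\eps_k}\ .$$
The residual contributes at most $Ck\xi_k\le C(1+\xi_k)^k$. The weight of the first $k$ iterations is consequently at most $(2+\xi_k)^{Ck}$, and Lemma \ref{lem:transfer} gives the stated loss. Superlinear convergence means that $\xi_k\to\infty$, and then $\log R_k/\log(1/\eps_k)=c\log(2+\xi_k)/\xi_k\to0$.
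\end{proof}

In case (a) the convergence is superlinear whenever $\eta_k\to0$ \cite{DES}. For the boundedness and the superlinear convergence required in case (b), on uniformly convex problems with backtracking, see \cite{BN}. A constant forcing term is also sufficient for first derivatives, provided that it is small.

\begin{corollary}
Every regular zero in $X\times I$ has a neighborhood $V$ and a number $\eta_0>0$ with the following property. For almost every $p$ with $(\bx_0(p),p)\in V$, a nonterminating Newton--GMRES run with $t_k=1$ and a constant forcing term $0<\eta\le\eta_0$ has loss $R_k=O(\eps_k^{-1/2})$. In particular, its first derivatives converge.
\end{corollary}
\begin{proof}
For small $V$ and $\eta_0$, all these runs satisfy $\|\bF_{k+1}\|\le\|\bF_k\|/3$, have uniformly bounded $\bA_k^{-1}$, and lie in a single set $\cK_L$. We may take $C_0=1$ in the preceding proof. For large $j$ we have $\ell_j\ge\log(1/(2\eta))$. By (\ref{eq:gram}), iteration $j$ then contributes at most $C\ell_j^6$ to the reciprocal of the radius in Theorem \ref{thm:an}(i), with $C$ independent of $\eta$ and $p$. If $\eta_0$ is small enough, this is at most $e^{\ell_j/3}$. For every $p$ outside a null set the reciprocal of the radius is therefore $O(\eps_k^{-1/3}\log(1/\eps_k))$, and Lemma \ref{lem:transfer} applies.
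\end{proof}

\subsection*{An exceptional parameter}

The exceptional sets in Theorems \ref{thm:alg} and \ref{thm:ng} can be nonempty. Apply Newton--GMRES with $t_k=1$ and $\eta_k=\|\bF_k\|$ to
$$\bF(x,y,p)=(x+x^2,\ 3y-p)\ ,\qquad(x_0,y_0)=(1/10,\,0)\ .$$
At $p=0$ every residual is an eigenvector of the Jacobian matrix, so $m_k=1$. We have $y_k=0$ and $x_{k+1}=x_k^2/(1+2x_k)>0$, and the iterates converge quadratically. Each stopping test is decided by a strict inequality, so any given number of iterations make the same decisions for all $p$ near $0$.

An iteration with $m_k=1$ subtracts $\alpha_k(p)\bF_k$ from the iterate, where $\alpha_k(0)=1/(1+2x_k)\ge5/6$. The function $g_k=y_k-p/3$ vanishes at $p=0$ and satisfies $g_{k+1}=(1-3\alpha_k)g_k$. Consequently
$$\big|\partial_py_k(0)-\tfrac13\big|=\tfrac13\prod_{j<k}|1-3\alpha_j(0)|\ge\tfrac13\big(\tfrac32\big)^k\ .$$
The derivatives diverge. At $p=0$ the real run stays in an invariant subspace, and its stopping test never sees the direction in which the solution moves.

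\subsection*{A linearly convergent solver}

Linear convergence alone does not imply that the derivatives converge, even almost everywhere. Let $\bA=\operatorname{diag}(1,-1)$, $\bb=(1,p)^T$ and $\bx_0=\bo$, and consider the over-relaxed minimal residual iteration
$$\bx_{k+1}=\bx_k+\frac32\,\frac{\br_k^T\bA\br_k}{\|\bA\br_k\|^2}\,\br_k\ ,\qquad\br_k=\bb-\bA\bx_k\ .$$
Identify $\br_k\in\R^2$ with a complex number $\rho_k$ of argument $\phi_k$, so that $\bA$ acts by conjugation, and put $\zeta_k=e^{4\I\phi_k}$. Then
$$\rho_{k+1}=\rho_k\Big(\frac14-\frac3{4\zeta_k}\Big)\ ,\qquad\zeta_{k+1}=\overline{\Phi(\zeta_k)}\ ,\qquad\Phi(\zeta)=\zeta\Big(\frac{\zeta-1/3}{1-\zeta/3}\Big)^2\ .$$
The Blaschke product $\Phi$ fixes the origin and is not a rotation, so it preserves Lebesgue measure on the unit circle and is ergodic \cite{Pom}. It commutes with conjugation. The function $\log|1/4-3/(4\zeta)|$ is invariant under conjugation and has mean $\log(3/4)$. Birkhoff's theorem therefore gives $\|\br_k\|^{1/k}\to3/4$ for almost every $p$.

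On the unit circle $|\Phi'(\zeta)|=1+\frac{16}{9}|\zeta-\frac13|^{-2}\ge2$, and hence $|\partial_p\phi_k|\ge2^k/(1+p^2)$. Since $\bA$ is constant and orthogonal, we conclude that for almost every $p$
$$\eps_k=\big(\tfrac34+o(1)\big)^k\ ,\qquad\|\partial_p\bx_k-\partial_p\bx^\ast\|\ge\frac{2^k\eps_k}{1+p^2}=\big(\tfrac32+o(1)\big)^k\ .$$
This example also shows that the exponential loss in Theorem \ref{thm:alg} cannot be replaced by a subexponential one.

\section{Conclusions}

We studied the complex-step derivative of the iterates of a solver. For all algebraic solvers with bounded work per iteration, and for Newton--GMRES and BFGS under the hypotheses of Theorem \ref{thm:ng}, superlinear convergence to a regular zero passes to every derivative outside a set of parameters of Hausdorff dimension zero. The complex step may be far larger than the error of the solver. For unrestarted Krylov methods with polynomial data, the derivative of the residual exceeds the residual by a factor of order at most $k^2$ outside a set of small measure, and this order is attained.

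These results do not certify an individual parameter, and the first example shows that a parameter at which the problem has a symmetry can be exceptional. The effect of rounding errors, which alter the Krylov iterates (\ref{eq:pg}), remains to be studied.

\begin{thebibliography}{99}

\bibitem{Beck} T. Beck, Automatic differentiation of iterative processes, \emph{J. Comput. Appl. Math.} 50 (1994), 109--118.

\bibitem{BPV} J. Bolte, E. Pauwels and S. Vaiter, Automatic differentiation of nonsmooth iterative algorithms, \emph{Adv. Neural Inf. Process. Syst.} 35 (2022).

\bibitem{BN} R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, \emph{SIAM J. Numer. Anal.} 26 (1989), 727--739.

\bibitem{Chr} B. Christianson, Differentiating through conjugate gradient, \emph{Optim. Methods Softw.} 33 (2018), 988--994.

\bibitem{DES} R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.

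\bibitem{Gil} J. C. Gilbert, Automatic differentiation and iterative processes, \emph{Optim. Methods Softw.} 1 (1992), 13--21.

\bibitem{Gon} A. A. Gonchar, On best approximations by rational functions, \emph{Dokl. Akad. Nauk SSSR} 100 (1955), 205--208.

\bibitem{GTTT} S. Gratton, D. Titley-Peloquin, Ph. L. Toint and J. Tshimanga Ilunga, Differentiating the method of conjugate gradients, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 110--126.

\bibitem{GBCCW} A. Griewank, C. Bischof, G. Corliss, A. Carle and K. Williamson, Derivative convergence for iterative equation solvers, \emph{Optim. Methods Softw.} 2 (1993), 321--355.

\bibitem{Hay} W. K. Hayman, \emph{Multivalent Functions}, 2nd ed., Cambridge University Press, 1994.

\bibitem{HH} P. Hovland and J. H\"uckelheim, Differentiating through linear solvers, arXiv:2404.17039 (2024).

\bibitem{LM} J. N. Lyness and C. B. Moler, Numerical differentiation of analytic functions, \emph{SIAM J. Numer. Anal.} 4 (1967), 202--210.

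\bibitem{MF} A. J. Macintyre and W. H. J. Fuchs, Inequalities for the logarithmic derivatives of a polynomial, \emph{J. London Math. Soc.} 15 (1940), 162--168.

\bibitem{MSA} J. R. R. A. Martins, P. Sturdza and J. J. Alonso, The complex-step derivative approximation, \emph{ACM Trans. Math. Software} 29 (2003), 245--262.

\bibitem{Mit} D. Mitsotakis, The complex-step Newton method and its convergence, arXiv:2312.08395 (2023).

\bibitem{Pom} Ch. Pommerenke, On ergodic properties of inner functions, \emph{Math. Ann.} 256 (1981), 43--50.

\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{SBGP} D. Scieur, Q. Bertrand, G. Gidel and F. Pedregosa, The curse of unrolling: rate of differentiating through optimization, \emph{Adv. Neural Inf. Process. Syst.} 35 (2022).

\bibitem{ST} W. Squire and G. Trapp, Using complex variables to estimate derivatives of real functions, \emph{SIAM Rev.} 40 (1998), 110--112.

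\bibitem{Yom} Y. Yomdin, Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy, \emph{Ergodic Theory Dynam. Systems} 11 (1991), 583--602.

\end{thebibliography}

\end{document}
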